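# Trading continuous variables for monotone Benders cuts in the budget-constrained dynamic uncapacitated facility location and network design problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearce and Forbes solve the budget-constrained Dynamic Uncapacitated Facility Location and Network Design Problem (DUFLNDP) with a Benders master problem that has one continuous variable per node and period. We bound what can be gained from better cuts or different variables. On a two-period instance with $n$ nodes, their master problem needs $n^{(\alpha-o(1))n}$ Benders cuts to prove a fixed fraction $\alpha$ of the optimal value, however the dual solutions are chosen.

We then allow any $p$ continuous variables per period, but no further integer variables. Any valid cut may be used, provided that it involves a single period and is monotone, meaning that opening a link never tightens it. On an instance with $n$ nodes, at most $n^3$ periods and time-dependent costs, a proof of optimality needs at least $2^{n^2/(6n+24p)-1}$ cuts. When each period has at most two distinct arc lengths and $4n\le p\le n^2/\log n$, we match this up to a constant in the exponent. Polynomially many such cuts therefore require $\Omega(n^2/\log n)$ continuous variables per period in the worst case.

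## 1. Introduction

In this paper we ask how many cuts a Benders decomposition of the DUFLNDP must generate when both the cuts and the continuous variables of the master problem are chosen as well as possible. Our lower bounds count the cuts in the final master problem, so they apply to lazy constraints and need no complexity-theoretic assumption.

The DUFLNDP is due to Ghaderi and Jabalameli [1]. Pearce and Forbes [2] apply Benders decomposition [3] to it, with one shortest path sub-problem for each client and period, analytically constructed cuts and a warm start. They attribute much of their speed-up to disaggregation, and find that the finest level they test works best.

There are two established ways to improve such an algorithm. One is to select stronger cuts, as Magnanti and Wong [4] do. The other is to give the master problem more continuous variables. Birge and Louveaux [5] use one per sub-problem, while Crainic et al. [6] and Belieres et al. [7] retain some of the flows, or aggregates of them, in network design problems.

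Several limits are known for related methods. Hijazi, Bonami and Ouorou [8] show that outer approximation of a convex integer program can need exponentially many cuts unless variables are added. Kaibel and Weltge [9] prove that describing the connected subgraphs on $n$ nodes takes $2^{\Theta(n)}$ inequalities when there are no additional variables. De Oliveira Oliveira and Pudlák [10] study linear programs that depend monotonically on a binary input, which is essentially the model we use. They measure total size, which is polynomial for shortest paths.

The closest work on the number of variables is that of Conforti, Di Summa and Faenza [11]. They use the fact that eliminating $p$ variables from $M$ inequalities leaves at most $(M+1)^{p+1}$ facets. For our problem, one variable and $(n+1)^{n-1}$ cuts always suffice in each period (Theorem 1). Counting the inequalities that remain after elimination therefore gives no superpolynomial bound once $p\ge n$, and the master problem of [2] already has $p=n$. Our main result, Theorem 3, passes this barrier for monotone single-period cuts and remains superpolynomial for all $p=o(n^2/\log n)$. Its proof uses a Nash equilibrium to show that different clients cannot share continuous variables.

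Section 2 states the model. Section 3 defines the master problems we consider, gives the upper bounds and treats the cuts of [2]. Section 4 proves the main lower bound. We collect the consequences in Section 5, discuss the assumptions in Section 6 and conclude in Section 7.

## 2. Model Formulation

We use the model of [2], with the construction variables substituted out. We write $[r]=\{1,\dots,r\}$ and $z^+=\max(z,0)$.

### Sets

There is a set $N$ of $n$ nodes and a set $E$ of existing or potential links. Each link gives two opposite arcs, and these form the set $A$. The periods are $1,\dots,T$, and period $0$ describes the existing network.

### Parameters

All parameters are non-negative.

| Symbol | Meaning in period $t$ |
|---|---|
| $d_{kt}$ | demand at node $k$ |
| $\rho_{ijt}$ | length (unit routing cost) of arc $(i,j)$ |
| $f_{it},\ h_{ijt}$ | operating costs of a facility and a link |
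| $\bar g_{it},\ \hat g_{ijt}$ | construction costs of a facility and a link |
| $\bar B_t,\ \hat B_t$ | budgets for facilities and links |

### Variables

The binary variables $W_{it}$ and $X_{ijt}=X_{jit}$ indicate open facilities and links. The flow $Z_{ijkt}$ is the share of the demand of $k$ that uses arc $(i,j)$.

### Objective

$$\text{Minimise}\quad\sum_{t=1}^T\Big(\sum_{i\in N} f_{it}W_{it}+\sum_{ij\in E}h_{ijt}X_{ijt}+\sum_{k\in N}\sum_{(i,j)\in A}d_{kt}\rho_{ijt}Z_{ijkt}\Big)\tag{1}$$

### Constraints

For all periods, nodes and arcs:

$$W_{kt}+\sum_jZ_{kjkt}\ge1,\qquad \sum_jZ_{jikt}\le\sum_jZ_{ijkt}+W_{it}\quad(i\ne k),\tag{2}$$

$$Z_{jkkt}=0,\qquad 0\le Z_{ijkt}\le X_{ijt},\tag{3}$$

$$W_{i,t-1}\le W_{it},\qquad X_{ij,t-1}\le X_{ijt},\tag{4}$$

$$\sum_{t'\le t}\sum_i\bar g_{it'}(W_{it'}-W_{i,t'-1})\le\sum_{t'\le t}\bar B_{t'},\qquad \sum_{t'\le t}\sum_{ij\in E}\hat g_{ijt'}(X_{ijt'}-X_{ij,t'-1})\le\sum_{t'\le t}\hat B_{t'}.\tag{5}$$

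We call $x_t=(W_t,X_t)$ a *design* and a sequence of designs a *plan*. A plan is feasible if it satisfies (4)–(5) and every node, whatever its demand, can reach an open facility in every period. The least routing cost in period $t$ is then
$$Q_t(x_t)=\sum_kd_{kt}D_{kt}(x_t),$$
where $D_{kt}$ is the distance from $k$ to the nearest open facility.

## 3. Disaggregation and Benders Decomposition

### 3.1 Benders Master Problem

The disaggregated master problem of [2] replaces $D_{kt}$ by a variable $\theta_{kt}\ge0$, subject to cuts
$$\theta_{kt}\ge\gamma_k-\sum_i\gamma_iW_{it}-\sum_{(i,j)\in A}\lambda_{ij}X_{ijt}.\tag{BC}$$
Here $\gamma,\lambda\ge0$, and $\lambda_{ij}\ge\gamma_i-\gamma_j-\rho_{ijt}$ whenever $j\ne k$. Both analytic cuts of [2], and its warm start cuts, have this form. We generalise the master problem as follows.

**Definition 1.** A *system of dimension $p$* for period $t$ consists of variables $y\in\mathbb R^p$, an objective $u\cdot y$ and finitely many cuts
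$$a_c\cdot y+\beta_c\cdot x_t\ge b_c.\tag{6}$$
Bounds on $y$ count as cuts. Let $\hat Q_t(x_t)$ be the infimum of $u\cdot y$ subject to (6). The system is *valid* if $\hat Q_t\le Q_t$ at every design that occurs in period $t$ of a feasible plan, and *exact* if equality holds at all of them. It is *monotone* if every $\beta_c$ is non-negative on the link variables.

**Definition 2.** A *master problem of dimension $p$* has one such system for each period, each with its own variables. It minimises the operating costs plus $\sum_t\hat Q_t(x_t)$ over the feasible plans. It *closes the gap* if its optimal value equals that of the DUFLNDP.

Since we minimise over feasible plans only, all feasibility cuts and budget cover inequalities are supplied free of charge. When a Benders algorithm with globally valid cuts stops with a proof of optimality, its cuts close the gap. This holds whether it re-solves the master problem or adds lazy constraints.

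### 3.2 Monotone cuts

The disaggregated master problem is monotone and has dimension $n$. More generally, monotonicity costs nothing when the master problem retains linear functions of the flows.

**Lemma 1.** *Let $y$ be a fixed linear function of the flows of period $t$. Any cut (6) that holds for all binary designs and flows satisfying (2)–(3) is implied by a monotone cut with the same property.*

*Proof.* Replace each link variable that has a negative coefficient by the constant 1. This strengthens the cut. The new cut still holds, because a flow remains feasible when those links are opened. ∎

Our model thus covers any partial decomposition of a period, with any cuts valid for that period's mixed-integer flow constraints. Definition 1 also allows variables that have no interpretation as flows.

### 3.3 Analytic cuts for a given dimension

**Theorem 1.** *Every period of every instance has exact monotone systems with the following sizes.*

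*(a) Dimension 1 and at most $(n+1)^{n-1}$ cuts. The same number of cuts (BC) per sub-problem makes the disaggregated system exact.*

*(b) For $2n\le p\le2n^2$, dimension at most $p$ and at most $n+n^2(32n^2/p)^{16n^2/p}$ cuts.*

*(c) For $4n\le p\le4n^2$, if the period has at most two distinct arc lengths, dimension at most $p$ and at most $5n^2\,2^{32n^2/p}$ cuts.*

*Proof.* We drop the index $t$. Put $\Delta=\sum_kd_k$ and $F_{ij}=\sum_kd_kZ_{ijk}$. Then $0\le F_{ij}\le\Delta X_{ij}$, and the net outflow of $F$ at $i$ is at least $d_i-\Delta W_i$.

For node potentials $\pi$, let $\lambda_{ij}(\pi)=(\pi_i-\pi_j-\rho_{ij})^+$. For a set of arcs $B$, let $\eta_B$ be the cost of $F$ on $B$, and let $z_{Bi}$ be its net outflow at $i$ on $B$. Multiplying $\rho_{ij}\ge\pi_i-\pi_j-\lambda_{ij}(\pi)$ by $F_{ij}$ and summing gives
$$\eta_B\ge\sum_i\pi_iz_{Bi}-\Delta\sum_{(i,j)\in B}\lambda_{ij}(\pi)X_{ij}.\tag{7}$$
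If $D$ is the distance vector of a feasible design, then at that design
$$D_iW_i=0\quad\text{and}\quad\lambda_{ij}(D)X_{ij}=0.\tag{8}$$

(a) For $\pi\ge0$, inequality (7) with $B=A$ gives the valid cut
$$\eta_A\ge\sum_i\pi_i(d_i-\Delta W_i)-\Delta\sum_{(i,j)\in A}\lambda_{ij}(\pi)X_{ij}.$$
Take one cut for each distance vector $\pi=D$. By (8), it is tight at the designs with that vector, and so is (BC) with $\gamma=D$ and $\lambda=\lambda(D)$. A distance vector is determined by a rooted spanning forest. By Cayley's formula there are $(n+1)^{n-1}$ of these.

(b) Split the nodes as evenly as possible into $h=\lfloor p/2n\rfloor$ groups. For each unordered pair of groups, equal or not, the arcs between them form a block $B$. The two groups contain $\nu\le4n/h\le16n^2/p$ nodes. We keep $\eta_B$, and $z_{Bi}$ for these nodes, which makes $h(h+1)/2+nh\le p$ variables. We minimise $\sum_B\eta_B$ subject to
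$$\sum_Bz_{Bi}\ge d_i-\Delta W_i\qquad(i\in N)\tag{9}$$
and to (7) for all $\pi\in[0,R]^\nu$, where $R$ is the sum of all lengths. This is valid. Taking $\pi=D$ in every block and using (8) and (9) gives $\sum_B\eta_B\ge\sum_id_iD_i$, so it is exact.

The hyperplanes $\pi_i-\pi_j=\rho_{ij}$ divide $[0,R]^\nu$ into cells on which (7) is affine in $\pi$. Only the vertices of these cells are needed. Each vertex solves a non-singular system of $\nu$ equations, chosen from these hyperplanes and the faces of the box. By non-singularity, the equations can be matched with distinct nodes that occur in them. A node occurs in at most $2\nu$ equations, so each of the at most $n^2$ blocks needs at most $(2\nu)^\nu$ cuts.

(c) Use $h=\lfloor p/4n\rfloor$ groups, each of size at most $16n^2/p$. A block now consists of the arcs of one length $\rho_B$ from a group $G$ to a group $G'$. We keep its outflows $z^{\rm out}_{Bi}\ge0$ for $i\in G$ and its inflows $z^{\rm in}_{Bj}$ for $j\in G'$, which makes at most $4nh\le p$ variables.

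We minimise $\sum_B\rho_B\sum_iz^{\rm out}_{Bi}$ subject to (9), with $z=z^{\rm out}-z^{\rm in}$ and absent terms read as zero, and to Gale's cut conditions [12]:
$$\sum_{i\in I}z^{\rm out}_{Bi}-\sum_{j\in I'}z^{\rm in}_{Bj}\le\Delta\sum_{(i,j)\in B:\ i\in I,\ j\notin I'}X_{ij}\qquad(I\subseteq G,\ I'\subseteq G').\tag{10}$$
These hold for $F$. There are at most $2h^2\,2^{32n^2/p}+2nh+n$ cuts in total.

Given a feasible design and $\xi\ge0$, take $I=\{i\in G:D_i-\rho_B>\xi\}$ and $I'=\{j\in G':D_j>\xi\}$. By (8), the right side of (10) is zero. Integrating over $\xi$ gives
$$\sum_i(D_i-\rho_B)^+z^{\rm out}_{Bi}\le\sum_jD_jz^{\rm in}_{Bj}.$$
As $z^{\rm out}\ge0$, it follows that $\rho_B\sum_iz^{\rm out}_{Bi}\ge\sum_iD_iz_{Bi}$. Summing over the blocks and using (9) proves exactness. ∎

Parts (b) and (c) do not rely on free feasibility cuts, except in their constants. A copy of (c) with unit demands and zero lengths enforces feasibility. Indeed, if a component of the open network has no facility, (10) makes its net outflow non-positive, while (9) makes it positive.

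### 3.4 Number of disaggregated cuts

We next show that no rule for selecting the cuts (BC) improves the leading term in the exponent of Theorem 1(a).

**Theorem 2.** *There are instances with $n$ nodes, two periods and one positive demand with the following property. For every fixed $\alpha\in(0,1]$, the disaggregated master problem needs at least $n^{(\alpha-o(1))n}$ cuts (BC) for its value to reach $\alpha$ times the optimal value.*

*Proof.* Let $K=\lceil\ln n\rceil$, $L=\lfloor(n-1)/(K+1)\rfloor$ and $q=KL$. The existing network is a path $0,1,\dots,L$ with unit lengths and a facility at $0$. Each of $q$ outlying nodes has a potential link, of length 0 and construction cost 1, to each of $0,\dots,L-1$. Any remaining nodes are existing leaves at node $0$.

The link budget is $q$ in the first period and zero in the second. No facility is affordable, and there are no operating costs. The only demand is one unit at node $L$ in the second period.

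Every outlying node must receive exactly one link. The feasible plans therefore correspond to maps $w$ from the outlying nodes to $\{0,\dots,L-1\}$, and each costs $L$. For every $w$, some cut for the one demand must have value at least $\alpha L$. Dual feasibility on the arcs $(\ell,\ell-1)$ and on both arcs of each new link shows that the value of a cut at $w$ is at most
$$\sum_{\ell=1}^L\min(1,\gamma_\ell-\gamma_{\ell-1})-\sum_{v\text{ outlying}}|\gamma_v-\gamma_{w(v)}|.\tag{11}$$

Fix a cut for which (11) is at least $\alpha L$ for some $w$. Let $U=\bigcup_{\ell<L}[\gamma_\ell,\gamma_\ell+1]$, and let $\phi(z)$ be the measure of $U\cap(-\infty,z]$. The function $\phi$ is non-decreasing and 1-Lipschitz, with slope 1 on $U$. Hence
$$\phi(\gamma_\ell)-\phi(\gamma_{\ell-1})\ge\min(1,\gamma_\ell-\gamma_{\ell-1}).$$
Summing over $\ell$ shows that $U$ has measure at least $\alpha L$.

Call a node $\ell<L$ *crowded* if more than $K$ of $\gamma_0,\dots,\gamma_{L-1}$ lie within 2 of $\gamma_\ell$, and *isolated* otherwise. A maximal set of crowded nodes whose values differ pairwise by more than 4 has at most $L/K$ members. Every crowded value is within 4 of one of them, so the crowded nodes contribute at most $9L/K$ to the measure of $U$. At least $(\alpha-9/K)L$ nodes are therefore isolated.

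Call $w$ *balanced* if it takes every value $K$ times. There are $q!/(K!)^L\ge(L/e)^q$ balanced maps. Suppose that our cut reaches $\alpha L$ at one of them. The second sum in (11) is at most $L$, so at most $L=q/K$ of its terms exceed 1. Thus at least $(\alpha-10/K)q$ outlying nodes $v$ are attached to an isolated node whose value is within 1 of $\gamma_v$. For a given $v$ there are at most $K$ such nodes, because their values lie within 2 of each other.

The cut therefore serves at most $2^qK^qL^{(1-\alpha+10/K)q}$ balanced maps. The number of cuts is at least
$$L^{(\alpha-10/K)q}/(2eK)^q=n^{(\alpha-o(1))n}.\qquad∎$$

## 4. Arbitrary continuous variables

We now allow any valid monotone system. We first show that the numbers of variables needed for different clients add up. We then build a network with many clients, each of which needs many variables unless there are many cuts.

### 4.1 An equilibrium lemma

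We use Nash's theorem [13], which states that every game with finitely many players and pure strategies has an equilibrium in independent mixed strategies. Lipton, Markakis and Mehta [14] relate small supports of equilibria to low rank, and the tie counting below is in that spirit. The lemma is also related to colourful Helly theorems, in which dimension limits how families of convex sets can intersect [15].

**Lemma 2.** *Let $J$ be a finite non-empty set, let $y:J^r\to\mathbb R^p$ be any map, and let $\mathcal K$ be the convex hull of its image. For each $i\in[r]$, let $C_i$ be a finite family of affine functions $v$ on $\mathbb R^p$, each labelled with a set $J(v)\subseteq J$. Suppose that, for each $i$:*

*(i) at every point of $\mathcal K$, some $v\in C_i$ is positive;*

*(ii) $v(y(j_1,\dots,j_r))\le0$ whenever $v\in C_i$ and $j_i\notin J(v)$.*

*Then there are subfamilies $C_i'\subseteq C_i$ such that $\bigcup_{v\in C_i'}J(v)=J$ for every $i$, and $\sum_i(|C_i'|-1)\le p$.*

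*Proof.* Treat the families as disjoint, and subtract a small $\varepsilon_v>0$ from each function $v$. This preserves (ii), and by compactness it preserves (i).

Consider non-empty subfamilies $C_i'$ with $m=\sum_i(|C_i'|-1)>p$, and choose a member $v_i^0$ of each. The perturbed functions tie within every $C_i'$ at a point $z$ only if
$$v(z)-v_i^0(z)=\varepsilon_v-\varepsilon_{v_i^0}\qquad(i\in[r],\ v\in C_i'\setminus\{v_i^0\}).$$
The left sides range over an affine subspace of $\mathbb R^m$ of dimension at most $p$. The right sides are a surjective linear function of $\varepsilon$. Such a tie is therefore possible only when $\varepsilon$ lies in a proper affine subspace. Choose $\varepsilon$ outside all of these finitely many subspaces. From now on $v$ denotes the perturbed function.

Consider a game with two players for each $i$. The *builder* chooses $j_i\in J$ and the *inspector* chooses $v_i\in C_i$. The builder receives 1 if $j_i\notin J(v_i)$, and 0 otherwise. The inspector receives $v_i(y(j_1,\dots,j_r))$.

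Take an equilibrium. Let $C_i'$ be the support of inspector $i$, and let $\bar y\in\mathcal K$ be the expectation of $y(j_1,\dots,j_r)$. Since $v$ is affine, an inspector who plays $v$ has expected payoff $v(\bar y)$. All members of $C_i'$ therefore attain $\max_{v\in C_i}v(\bar y)$, which is positive by (i). The choice of $\varepsilon$ gives $\sum_i(|C_i'|-1)\le p$.

Suppose that the labels of $C_i'$ miss some $j\in J$. Builder $i$ could secure payoff 1 by playing $j$, so its equilibrium payoff is 1. For each $v\in C_i'$ we then have $j_i\notin J(v)$ with probability one. By (ii), $v(\bar y)\le0$, which is a contradiction. ∎

### 4.2 The network

Fix positive integers $r$, $q$ and $L$, and let $i\in[r]$, $j\in[q]$ and $\ell\in[L]$. The nodes form five layers: clients $k_i$, gates $k_{i\ell}$, middle nodes $m_j$, exit nodes $o_\ell$ and a node $o$. There is one further node $s$, so
$$n=(r+1)(L+1)+q+1.\tag{12}$$

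There is an existing facility at $o$, and no other facility is affordable. Existing links join $o$ to every other node, and each client $k_i$ to its gates $k_{i\ell}$. The potential links, which we identify with their variables, are:

- *entry links* $P_{i\ell j}$, between $k_{i\ell}$ and $m_j$;
- *exit links* $Y_{j\ell}$, between $m_j$ and $o_\ell$;
- *switch links* $S_i$, between $s$ and $k_i$.

Every set of potential links is affordable, and so gives a feasible design.

In the *routing period*, each client $k_i$ has demand 1 and the other nodes have none. Lengths are symmetric. The link $k_ik_{i\ell}$ has length $\ell$, entry and exit links have length $L$, and $o_\ell o$ has length $L+1-\ell$. Every other link has length $H=3L+2$.

A path from $k_i$ to $o$ that is shorter than $H$ moves only between consecutive layers. It uses an odd number of entry links and an odd number of exit links. With four or more of these its length would be at least $4L+2>H$, so it uses one of each. The path through $P_{i\ell j}$ and $Y_{j\ell'}$ has length $H-(1+\ell'-\ell)$. The routing cost is therefore
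$$Q(x)=rH-\sum_iG_i(x),\qquad G_i(x)=\max\big(\{0\}\cup\{1+\ell'-\ell:P_{i\ell j}=Y_{j\ell'}=1\text{ for some }j\}\big).\tag{13}$$

Call $w\in\{0,\dots,L\}^q$ *admissible* if its support $J=\{j:w_j>0\}$ has at least two elements. The design $x^w$ opens $Y_{jw_j}$ for $j\in J$, and opens $P_{i\ell j}$ whenever $\ell>w_j$. No client makes a saving in $x^w$. The closed links $P_{iw_jj}$ with $j\in J$ are the *critical links* of client $i$. Opening one or more of them makes $G_i=1$.

The design $x^{w,i}$ is obtained from $x^w$ by opening the switch link and all critical links of every client other than $i$. Thus $Q(x^{w,i})=rH-r+1$.

For a cut $c$, let $\tau_j(c)$ be the largest $\ell$ such that $\beta_c$ is positive on $P_{i\ell j}$ for some $i$. If there is no such $\ell$, put $\tau_j(c)=0$. The vector $\tau(c)$ does not depend on $w$.

**Lemma 3.** *Take a valid monotone system of dimension $p$ for the routing period. Let $w$ be admissible, and suppose that $\hat Q(x^{w,i})=Q(x^{w,i})$ for all $i$. Then some cut $c$ has $\tau(c)\le w$, with $\tau_j(c)=w_j$ for at least $|J|/(1+\lfloor p/r\rfloor)$ indices $j\in J$.*

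*Proof.* Fix $i$. Linear programming duality at $x^{w,i}$ gives a set of cuts $C_i$ and multipliers $\mu_c>0$ such that
$$\sum_{c\in C_i}\mu_ca_c=u,\qquad\sum_{c\in C_i}\mu_c(b_c-\beta_c\cdot x^{w,i})=rH-r+1.\tag{14}$$
By weak duality and validity, $\sum_{c\in C_i}\mu_c(b_c-\beta_c\cdot x)\le Q(x)$ for every design $x$.

Let $e$ be an entry or switch link that is open in $x^{w,i}$. Closing $e$ leaves (13) unchanged, because client $i$ has no saving and each other client has at least two open critical links. Hence $\sum_{c\in C_i}\mu_c\beta_{ce}\le0$. Monotonicity now gives
$$\beta_{ce}=0\quad\text{for all }c\in C_i\text{ and all entry or switch links }e\text{ open in }x^{w,i}.\tag{15}$$
In particular, every $c\in C_i$ has $\tau(c)\le w$ and $\beta_c\cdot x^{w,i}=\beta_c\cdot x^w$.

For $(j_1,\dots,j_r)\in J^r$, start from $x^w$ and open, for each client $i$, its critical link to $m_{j_i}$. This design has routing cost $rH-r$. By validity, there is a point $y(j_1,\dots,j_r)$ that satisfies all cuts at this design and has $u\cdot y\le rH-r$.

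To each $c\in C_i$ assign the function and label
$$v_c(y)=b_c-\beta_c\cdot x^w-a_c\cdot y,\qquad J(v_c)=\{j\in J:\beta_c\text{ is positive on }P_{iw_jj}\}.$$
On the convex hull of the chosen points, (14) gives
$$\sum_{c\in C_i}\mu_cv_c(y)=rH-r+1-u\cdot y\ge1,$$
so condition (i) of Lemma 2 holds.

Now let $c\in C_i$ and $j_i\notin J(v_c)$. Then $\beta_c$ vanishes on the link opened for client $i$. By (15), it also vanishes on the links opened for the other clients. At this design the cut therefore reads $v_c(y)\le0$, so condition (ii) holds.

By Lemma 2, for some $i$ the set $J$ is covered by at most $1+\lfloor p/r\rfloor$ labels from $C_i$. Take the cut $c$ with the largest of these labels. For $j\in J(v_c)$ we have $\tau_j(c)\ge w_j$, and hence equality. ∎

### 4.3 Test periods

A lazy algorithm need not price every design correctly, only enough of them to prove optimality. We therefore add periods that make all the designs $x^{w,i}$ optimal.

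Let $m$ be the number of potential links. The first period has unit lengths and no demands or operating costs. Its link budget is $m$, and each link costs 1 to build. Later budgets are zero and later construction costs are $m+1$, so a feasible plan uses one design throughout. Facilities cost 1 and have budget zero.

Next come two kinds of test period. Demands and operating costs that are not mentioned are zero.

1. For each $i$, $j$ and $\ell\le\ell'$, there is a period with demand $\delta=1+\ell'-\ell$ at $m_j$. The links $P_{i\ell j}$, $Y_{j\ell'}$, $k_{i\ell}o$ and $o_{\ell'}o$ have length 1, and all others have length 3. The first two have operating cost $\delta$. The distance from $m_j$ is $3-\max(P_{i\ell j},Y_{j\ell'})$, so the period costs $\delta(3+P_{i\ell j}Y_{j\ell'})$.

2. For each $i$, $j$ and $\ell$, there is a period with demand 1 at $s$. The five links of the path $s,k_i,k_{i\ell},m_j,o_\ell,o$ have length 1, and all others have length 6. The period costs $6-S_iP_{i\ell j}Y_{j\ell}$.

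The routing period comes last, and in it each switch link has operating cost 1. There are $rqL(L+3)/2+2\le n^3$ periods, and all data are integers no larger than $n^2$.

**Lemma 4.** *If a valid master problem closes the gap on this instance, then its system for the routing period has $\hat Q(x^{w,i})=Q(x^{w,i})$ for all admissible $w$ and all $i$.*

*Proof.* The total cost is a constant plus $\sum_i\Phi_i$, where
$$\Phi_i=S_i-G_i+(1-S_i)\sum_{j,\ell}P_{i\ell j}Y_{j\ell}+\sum_j\sum_{\ell<\ell'}(1+\ell'-\ell)P_{i\ell j}Y_{j\ell'}.$$
If $G_i\ge2$, the last sum is at least $G_i$. If $G_i=1$, the first sum is at least 1, so the first and third terms together are at least 1. Hence $\Phi_i\ge0$ in all cases.

In $x^{w,i}$ every term of $\Phi_i$ is zero. Each other client $i'$ has $S_{i'}=G_{i'}=1$, and its last sum is zero. So $x^{w,i}$ is optimal.

Validity means that no period is overestimated at this plan. If the routing period were underestimated, the value of the master problem would be below the optimum. ∎

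### 4.4 Counting the cuts

**Theorem 3.** *Let $p\ge1$, and let $n$ and $M$ be as in either of these cases:*

*(a) $n\ge27$ and $M=2^{\,n^2/(6n+24p)-1}$;*

*(b) $M=\frac12(L+1)^q$, where $L\ge1$ is an integer and $q=n-1-(p+2)(L+1)\ge3$.*

*Then there is an instance with $n$ nodes, at most $n^3$ periods and integer data at most $n^2$, on which every valid monotone master problem of dimension $p$ that closes the gap has at least $M$ cuts in the last period.*

*There is also a one-period instance with $n$ nodes on which every exact monotone system of dimension $p$ has at least $M$ cuts. In case (a), both instances have at most two distinct lengths per period and do not depend on $p$.*

*Proof.* For the first statement we use the instance of Section 4.3 and Lemma 4. For the second we use the routing period alone. In both, Lemma 3 applies to every admissible $w$.

(a) Take $L=1$, $r=\lceil n/4\rceil$ and $q=n-2r-3$. Then (12) holds, $q\ge n/3$, and the routing period has lengths 1 and 5. The vectors $w$ and $\tau(c)$ are binary, and we regard them as subsets of $[q]$.

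At least $2^{q-1}$ sets $w$ have $q/2$ or more elements. By Lemma 3, each of them contains a set $\tau(c)$ of size at least
$$\sigma=\frac{q}{2(1+p/r)}\ge\frac{n^2}{6n+24p}.$$
A set of this size is contained in at most $2^{q-\sigma}$ subsets of $[q]$. There are therefore at least $2^{\sigma-1}$ cuts.

(b) Take $r=p+1$, so that (12) holds and $\lfloor p/r\rfloor=0$. Lemma 3 gives a cut with $\tau(c)=w$ for every admissible $w$. There are $(L+1)^q-qL-1$ such vectors, which is at least $\frac12(L+1)^q$ for $q\ge3$. ∎

## 5. Results

Let $M(n,p)$ be the least number such that every instance with $n$ nodes has a valid monotone master problem of dimension at most $p$ that closes the gap with at most that many cuts per period. Define $M_2(n,p)$ in the same way for instances with at most two distinct lengths per period.

If $p=o(n)$, put $\xi=n/(p+2)$ and take $L+1=\lfloor\xi/\ln\xi\rfloor$ in Theorem 3(b). Then $q=(1-o(1))n$, so
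$$M(n,p)\ge(n/p)^{(1-o(1))n}.$$
Together with Theorems 1 and 3(a), this gives Table 1.

**Table 1.** Worst-case number of monotone cuts per period.

| Dimension | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| $p=n^{o(1)}$ | $M$ | $n^{(1-o(1))n}$ | $(n+1)^{n-1}$ |
| $p\le n^{1-\varepsilon}$, fixed $\varepsilon>0$ | $M$ | $n^{(\varepsilon-o(1))n}$ | $(n+1)^{n-1}$ |
| $n\le p\le n^2/\log n$ | $M$ | $2^{\Omega(n^2/p)}$ | $(n^2/p)^{O(n^2/p)}$ |
| $4n\le p\le n^2/\log n$ | $M_2$ | $2^{\Omega(n^2/p)}$ | $2^{O(n^2/p)}$ |

In particular, $M_2(n,p)$ is polynomial in $n$ if and only if $p=\Omega(n^2/\log n)$. For arbitrary lengths the same dimension is necessary, and $O(n^2\log\log n/\log n)$ is sufficient.

## 6. Discussion

### 6.1 Disaggregation level

Theorem 2 shows that one variable per client leaves a worst case of $n^{(1+o(1))n}$ cuts per period, the same as one variable per period with the best monotone cuts. This does not conflict with the speed-ups reported in [2], which concern particular sparse networks. Our networks have many potential links.

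Theorem 3(a) shows that replacing the $\theta_{kt}$ by any other $n$ variables, and allowing monotone cuts that join them, still leaves at least $2^{n/30-1}$ cuts. Orienting the links in the first period, as in [2], affects neither bound. In both multi-period instances, that period has no demand or operating cost.

### 6.2 The assumptions

Some restriction on cuts that join periods is needed for a bound on a single instance. Otherwise the inequality stating that (1) is at least its optimal value would be a valid monotone cut, and would close the gap alone.

Monotonicity is used only to obtain (15). Lemma 1 justifies it for cuts derived from the flows, but we do not know whether Theorem 3 holds for arbitrary signs. We also leave open the gap between the bounds for general lengths, and whether Theorem 3(a) survives a fixed relative optimality tolerance.

## 7. Conclusion

No selection of dual solutions prevents the disaggregated Benders decomposition of the DUFLNDP from needing $n^{(1-o(1))n}$ cuts. Among master problems with monotone single-period cuts and no further integer variables, a polynomial worst case requires $\Omega(n^2/\log n)$ continuous variables per period. This is within a logarithmic factor of keeping a flow variable on every arc.

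## References

[1] A. Ghaderi, M. S. Jabalameli, Modeling the budget-constrained dynamic uncapacitated facility location–network design problem and solving it via two efficient heuristics: a case study of health care, *Mathematical and Computer Modelling* 57 (2013).

[2] R. H. Pearce, M. Forbes, Disaggregated Benders decomposition and lazy constraints for solving the budget-constrained dynamic uncapacitated facility location and network design problem, arXiv:1703.06581 (2017).

[3] J. F. Benders, Partitioning procedures for solving mixed-variables programming problems, *Numerische Mathematik* 4 (1962).

[4] T. L. Magnanti, R. T. Wong, Accelerating Benders decomposition: algorithmic enhancement and model selection criteria, *Operations Research* 29 (1981).

[5] J. R. Birge, F. V. Louveaux, A multicut algorithm for two-stage stochastic linear programs, *European Journal of Operational Research* 34 (1988).

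[6] T. G. Crainic, M. Hewitt, F. Maggioni, W. Rei, Partial Benders decomposition: general methodology and application to stochastic network design, *Transportation Science* 55 (2021).

[7] S. Belieres, M. Hewitt, N. Jozefowiez, F. Semet, Meta partial Benders decomposition for the logistics service network design problem, arXiv:2009.14628 (2020).

[8] H. Hijazi, P. Bonami, A. Ouorou, An outer-inner approximation for separable mixed-integer nonlinear programs, *INFORMS Journal on Computing* 26 (2014).

[9] V. Kaibel, S. Weltge, Lower bounds on the sizes of integer programs without additional variables, *Mathematical Programming* 154 (2015).

[10] M. de Oliveira Oliveira, P. Pudlák, Representations of monotone Boolean functions by linear programs, ECCC Report TR17-106 (2017).

[11] M. Conforti, M. Di Summa, Y. Faenza, Balas formulation for the union of polytopes is optimal, *Mathematical Programming* 180 (2020).

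[12] D. Gale, A theorem on flows in networks, *Pacific Journal of Mathematics* 7 (1957).

[13] J. Nash, Non-cooperative games, *Annals of Mathematics* 54 (1951).

[14] R. J. Lipton, E. Markakis, A. Mehta, Playing large games using simple strategies, *Proceedings of the 4th ACM Conference on Electronic Commerce* (2003).

[15] G. Kalai, R. Meshulam, A topological colorful Helly theorem, *Advances in Mathematics* 191 (2005).
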